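# The Optimal Noise Gain for Distributed Resource Allocation of Minimum-Phase Agents with Unknown Disturbance Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Resource allocation with smooth strongly convex costs is considered over strongly connected and weight-balanced digraphs. Each input of each agent is disturbed by at most $m$ sinusoids, whose frequencies are known only to lie in a bounded interval, and the allocations are measured with noise. We determine the optimal gain from the exponentially discounted $L^2$ norm of the noise to the allocation error, subject to exponential convergence at a prescribed rate $\lambda$. For single-integrator agents, the infimum of this gain over all deterministic causal algorithms is $\sqrt{2\lambda(4m+1)}$, against $\sqrt{2\lambda(2m+1)}$ for $m$ known distinct positive frequencies. An exact formula is also proved for agents made of known minimum-phase single-input single-output channels with no pole of real part $-\lambda$. The infimum is approached by distributed, finite-dimensional, globally Lipschitz algorithms. Their internal model outputs the value of a convex-concave game and needs neither excitation nor frequency separation. In contrast, no finite-dimensional, time-invariant, continuously differentiable algorithm with a bounded undisturbed trajectory has a finite gain, even for $m=1$.

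**Index Terms**—Resource allocation, multi-agent systems, internal model, unknown frequencies, performance limits.

## I. INTRODUCTION

Networks of physical devices often have to share a resource at minimum total cost without a central coordinator. Continuous-time algorithms for this task are available for undirected graphs [2] and for weight-balanced digraphs [3].

Such devices are exposed to persistent disturbances. In [1], an internal model [4] was added to a resource allocation algorithm with the aim of retaining exponential convergence. That design requires the exact disturbance frequencies, and measurement noise is not considered.

Unknown frequencies have been treated by adaptation, both in distributed optimization [5] and in output regulation [6], [7]. Another approach uses a stable linear filter followed by a nonlinear readout [8]. The explicit readout in [9] uses a filter of twice the order of the exosystem, inverts a Hankel matrix, and assumes that every mode is present. Regression and identification are used in [10], [11]. Recent designs include [12] and, with additive noise, [13]. To our knowledge, none of these works determines how much performance is necessarily lost when the frequencies are unknown.

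This paper answers that question for the trade-off between convergence rate and noise gain. Under Assumptions 1 and 2 below, and for at most $m$ frequencies in a known bounded interval, the contributions are the following.

(i) We design an internal model whose readout is the value of a convex-concave game. The resulting distributed algorithm converges at the prescribed rate, with constants that remain bounded when frequencies merge or amplitudes vanish.

(ii) We find the infimum of the noise gain over all deterministic causal algorithms, including centralized and infinite-dimensional ones, and show that our design approaches it. In this sense, $m$ unknown frequencies cost exactly as much as $2m$ known ones.

(iii) We prove that finite-dimensional, time-invariant $C^1$ algorithms with a bounded undisturbed trajectory have no finite gain. The nonsmoothness of the readout is therefore essential.

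Several ideas come from elsewhere. Two-point lower bounds are classical in optimal recovery [14], and a min-max of pairwise linear estimators is used in [15]. Products of annihilating filters appear in the estimation of signals with unknown recurrences (see [16] and its references). The equality case of Lemma 2 is a form of a known identity for exponential systems [17]. Convolution bounds similar to ours are known in adaptive control of uncertain plants [18]. The new step is that the nonconvex family of internal models can be enlarged to a finite-dimensional convex set with arbitrarily small loss of gain.

Section II gives preliminaries and formulates the problem. Section III presents the algorithm, its convergence and its optimality. Section IV concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, $\mathrm{col}$ stacks vectors, and $\iota=\sqrt{-1}$. A rate $\lambda>0$ is fixed throughout. For a signal $v$, $\|v\|_\infty=\sup_t\|v(t)\|$ and
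$$\|v\|_{\lambda,t}=\Big(\int_0^te^{-2\lambda(t-\tau)}\|v(\tau)\|^2d\tau\Big)^{1/2}.$$
Let $\mathcal L=\{s\in\mathbb C:\mathrm{Re}\,s=-\lambda\}$. For a real monic polynomial $R$ of degree $\nu$, let $\varsigma(R)$ be minus the sum of its roots, and let $R^\sharp(s)=(-1)^\nu R(-s-2\lambda)$. Then $|R^\sharp|=|R|$ on $\mathcal L$ and, counting multiplicities,
$$\varsigma(R^\sharp)-\varsigma(R)=2\sum_{R(s)=0}(\lambda+\mathrm{Re}\,s).\tag{1}$$

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

The $N\ge2$ agents communicate over a strongly connected and weight-balanced digraph with weights $a_{ij}$ and Laplacian $L$. Hence $L1_N=0$, $1_N^TL=0$, and the range of $L$ is $1_N^\perp$. Let $\sigma>0$ be the second smallest eigenvalue of $(L+L^T)/2$. Then $\sigma\le\|L\|$, and $y^TLy\ge\sigma\|y\|^2$ for $y\perp1_N$.

A differentiable function $f$ is $\mu$-strongly convex if $(x-y)^T(\nabla f(x)-\nabla f(y))\ge\mu\|x-y\|^2$ for all $x,y$.

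### B. Problem Formulation

Agent $i$ has an allocation $x_i\in\mathbb R^n$, a private cost $f_i$ and a constant resource $b_i\in\mathbb R^n$. The agents are to solve
$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i.\tag{2}$$

Each of the $Nn$ scalar components of $x$ is the output of a *channel*
$$\dot\chi=A\chi+B(u+d+w),\qquad x=C\chi,\tag{3}$$
and the agent that owns the channel measures $x+v$. We use the same letters for the variables of one channel and for their stacks over the network. The single integrators of [1] correspond to $A=0$ and $B=C=1$.

The noise $v$ and the unmodeled disturbance $w$ are arbitrary piecewise continuous signals. The disturbance $d$ is *admissible* if, in every channel,
$$d(t)=\sum_{k=1}^mc_k\cos(\omega_kt+\varphi_k),\qquad\omega_k\in[0,\Omega],\quad t\in\mathbb R.\tag{4}$$
Only $m\ge1$ and $\Omega>0$ are known. Amplitudes may vanish, frequencies may coincide, and different channels may have different frequencies.

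**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, with $\mu>0$, and has a $\theta$-Lipschitz gradient.

**Assumption 2.** The single-input single-output triple $(A,B,C)$ is known and minimal, its zeros have negative real parts, and no eigenvalue of $A$ lies on $\mathcal L$.

Let $\rho$ be the relative degree of (3), let $g=CA^{\rho-1}B\ne0$, and put
$$\kappa_A=2\sum_{\det(sI-A)=0}\max\{0,\lambda+\mathrm{Re}\,s\},$$
counting multiplicities. A single integrator satisfies Assumption 2 for every $\lambda$, with $\kappa_A=2\lambda$.

The following optimality condition is standard (see [1]).

**Lemma 1.** *Under Assumption 1, problem (2) has a unique solution $x^*$. It is the feasible point at which $\nabla f_i(x_i^*)=\nabla f_j(x_j^*)$ for all $i,j$.*

A *causal algorithm* is any deterministic rule that produces $u(t)$ from the measurements on $[0,t]$ and for which closed-loop solutions exist on $[0,\infty)$. It may be centralized and may know all costs and resources. Its initial internal state is part of the rule.

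**Definition 1.** A causal algorithm has *noise gain* $K$ if there is a constant $M$ such that, for $w=0$, all $\chi(0)$, all admissible $d$ and all $v$, every solution satisfies
$$\|x(t)-x^*\|\le K\|v\|_{\lambda,t}+Me^{-\lambda t}\big(1+\|\chi(0)\|+\|d\|_\infty\big),\quad t\ge0.\tag{5}$$
It has *weak noise gain* $K$ if (5) holds for $\|v\|_\infty\le1$ with the last term replaced by some $\beta(t)\to0$. The function $\beta$ may depend on $\chi(0)$ and $d$, but not on $v$.

Our task is to find the infimum of the noise gain and to approach it by a distributed algorithm.

## III. MAIN RESULT

The algorithm is designed in Subsection III-A and analyzed in Subsection III-B. Lower bounds are proved in Subsection III-C.

### A. Distributed Algorithm Design

We begin with a lemma on linear filters. Let $q$ be a real monic polynomial of degree $\nu$ with all roots strictly to the left of $\mathcal L$. Take a controllable single-input pair $(F_0,G_0)$ with $\det(sI-F_0)=q(s)$, in coordinates for which
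$$\int_0^\infty e^{(F_0+\lambda I)\tau}G_0G_0^Te^{(F_0+\lambda I)^T\tau}d\tau=I.\tag{6}$$
By controllability, every real monic $R$ of degree $\nu$ determines a unique row vector $\Psi_R$ such that
$$\Psi_R(sI-F_0)^{-1}G_0=1-R(s)/q(s).$$
The map $R\mapsto\Psi_R$ is affine.

**Lemma 2.** *(a) For every scalar signal $v$, $\big\|\int_0^te^{F_0(t-\tau)}G_0v(\tau)d\tau\big\|\le\|v\|_{\lambda,t}$.*

*(b) If $|R|\le|q|$ on $\mathcal L$, then*
$$\|\Psi_R\|^2\le\Psi_RG_0=\varsigma(q)-\varsigma(R).$$
*Equality holds if $|R|=|q|$ on $\mathcal L$.*

*Proof:* For (a), take the inner product with a unit vector and apply the Cauchy–Schwarz inequality and (6).

For (b), let $h(\tau)=\Psi_Re^{(F_0+\lambda I)\tau}G_0$ for $\tau\ge0$. Then $\int_0^\infty h^2=\|\Psi_R\|^2$ by (6), and
$$h(0)=\lim_{s\to\infty}s(1-R/q)=\varsigma(q)-\varsigma(R).$$
The Fourier transform of $h$ is $\hat h(\varpi)=1-(R/q)(-\lambda+\iota\varpi)$. The hypothesis $|1-\hat h|\le1$ is equivalent to $|\hat h|^2\le2\,\mathrm{Re}\,\hat h$. Moreover, $2\,\mathrm{Re}\,\hat h=O(\varpi^{-2})$ is the transform of the continuous function $h(|\tau|)$. Parseval's identity and Fourier inversion give
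$$\|\Psi_R\|^2=\frac1{2\pi}\int|\hat h|^2d\varpi\le\frac1{2\pi}\int2\,\mathrm{Re}\,\hat h\,d\varpi=h(0),$$
with equality when $|1-\hat h|\equiv1$. ∎

The hypothesis of Lemma 2(b) is convex in $R$ and is preserved under products, while $\varsigma$ is affine in the coefficients and additive under products. The design exploits these facts.

Choose an integer $J\ge1$, and set $\Delta=\Omega^2/J$, $\alpha=\sqrt{4\lambda^2+2\Delta}$ and
$$q_l(s)=(s+\lambda)^2+\alpha(s+\lambda)+\lambda^2+l\Delta,\qquad Q=\prod_{l=1}^Jq_l^m.$$
All roots of $Q$ lie strictly to the left of $\mathcal L$. Let $\mathcal P$ be the set of real monic polynomials $p$ of degree $2mJ$ such that
$$|p|\le|Q|\ \text{ on }\mathcal L,\qquad\varsigma(Q)-\varsigma(p)\le m(2\lambda+\alpha).\tag{7}$$

**Lemma 3.** *The set $\mathcal P$ is convex and compact. For any $\omega_1,\dots,\omega_m\in[0,\Omega]$, it contains a multiple of $\prod_k(s^2+\omega_k^2)$.*

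*Proof:* The constraints (7) are closed and convex, and the first one bounds the coefficients of $p$.

Given $\omega\in[0,\Omega]$, choose $l=l(\omega)\in\{1,\dots,J\}$ with $(l-1)\Delta\le\omega^2\le l\Delta$. Put $a=\lambda^2+l\Delta$ and $a'=\lambda^2+\omega^2$, so that $0\le a-a'\le\Delta$. At $s=-\lambda+\iota\varpi$,
$$\begin{aligned}|q_l(s)|^2-|s^2+\omega^2|^2&=(a-\varpi^2)^2+\alpha^2\varpi^2-(a'-\varpi^2)^2-4\lambda^2\varpi^2\\&=a^2-a'^2+2\varpi^2\big(\Delta-(a-a')\big)\ge0.\end{aligned}$$
Also $\varsigma(q_l)-\varsigma(s^2+\omega^2)=2\lambda+\alpha$. Since each $q_l$ occurs $m$ times in $Q$, the function $Q\prod_k\big((s^2+\omega_k^2)/q_{l(\omega_k)}\big)$ is a polynomial, and it satisfies (7). ∎

Next, choose coordinates in (3) such that $A=\mathrm{diag}(A_+,A_-)$ and $C=[C_+\ \ C_-]$, where the eigenvalues of $A_+$ lie to the right of $\mathcal L$ and those of $A_-$ to the left. Either block may be absent. By rescaling the second block, we may assume $\|C_-\|^2\le\lambda/J$.

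Let $p_A(s)=\det(sI-A_+)$, take $(F_0,G_0)$ as in (6) for $q=p_A^\sharp Q^2$, and define
$$F=\begin{bmatrix}F_0&-G_0C_-\\0&A_-\end{bmatrix},\qquad G=\begin{bmatrix}G_0\\0\end{bmatrix},\qquad E=\begin{bmatrix}E_+&0\\0&I\end{bmatrix},$$
where $E_+=\int_0^\infty e^{F_0\tau}G_0C_+e^{-A_+\tau}d\tau$. This integral converges because $\mathcal L$ separates the spectra of $F_0$ and $A_+$.

For $p,p'\in\mathcal P$, let $\Psi(p,p')=[\Psi_{p_App'}\ \ C_-]$. The readout of the internal model is
$$\gamma(\eta)=\min_{p\in\mathcal P}\ \max_{p'\in\mathcal P}\ \Psi(p,p')\,\eta.\tag{8}$$

Agent $i$ generates a reference $r_i$ by the disturbance-free part of the algorithm in [1] (see also [3]):
$$\begin{aligned}\dot r_i&=-k_0\big(\nabla f_i(r_i)+y_i\big),\\\dot y_i&=k_0k_1\Big(\sum_ja_{ij}(z_i-z_j)-b_i+r_i\Big)-k_0k_2\sum_ja_{ij}(y_i-y_j),\\\dot z_i&=-k_0\Big(\sum_ja_{ij}(z_i-z_j)-b_i+r_i\Big).\end{aligned}\tag{9}$$
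In each of its channels, with $r$ the corresponding component of $r_i$, it runs
$$\begin{aligned}\dot\eta&=F\eta+G(x+v)+EBu,\\u&=g^{-1}\big(k_3^\rho r-\gamma(\Phi^\rho(\eta))\big),\end{aligned}\tag{10}$$
where $\Phi(\eta)=(F+k_3I)\eta+G\gamma(\eta)$ and $\Phi^\rho$ is its $\rho$-fold composition. Only $y_i$ and $z_i$ are communicated.

**Remark 1.** The payoff in (8) is affine in each of $p$ and $p'$, so (8) is a convex-concave game with $2mJ$ variables per player.

For $J=1$, the set $\mathcal P$ can be replaced by the simplex with vertices $P_j=s^{2(m-j)}(s^2+\Omega^2)^j$, $0\le j\le m$. This simplex lies in $\mathcal P$. It still satisfies Lemma 3, because $s^2+\omega^2$ is a convex combination of $s^2$ and $s^2+\Omega^2$. Then $\gamma(\eta)$ is the value of the matrix game with the $(m+1)\times(m+1)$ Hankel matrix $[\Psi(P_j,P_k)\eta]$, and is computed by a linear program. For a single integrator, $\eta$ then has dimension $4m+1$.

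### B. Convergence Analysis

We first treat the reference generator, with an explicit gain condition.

**Lemma 4.** *Under Assumption 1, let $k_0,k_1>0$ and $k_2\ge12k_1\|L\|/(\mu\sigma^2)$. The solutions of (9) are bounded, and there are $\lambda_0,M_0>0$, independent of $k_0$, such that*
$$\|r(t)-x^*\|\le M_0e^{-k_0\lambda_0t}\big(1+\|\mathrm{col}(r,y,z)(0)\|\big).$$

*Proof:* Rescale time so that $k_0=1$. Write $L$ for $L\otimes I_n$, and let $\Pi=\frac1N1_N1_N^T\otimes I_n$. By Lemma 1, $y^*=-\nabla f(x^*)$ satisfies $\Pi y^*=y^*$, and $Lz^*=b-x^*$ has a solution $z^*$. Put
$$\tilde r=r-x^*,\quad\bar y=\Pi(y-y^*),\quad\hat y=(I-\Pi)y,\quad\hat z=(I-\Pi)(z-z^*),$$
and $h=\nabla f(r)-\nabla f(x^*)$. Since $\Pi L=L\Pi=0$,
$$\begin{aligned}\dot{\tilde r}&=-h-\bar y-\hat y,&\dot{\bar y}&=k_1\Pi\tilde r,\\\dot{\hat z}&=-L\hat z-(I-\Pi)\tilde r,&\dot{\hat y}&=-k_1\dot{\hat z}-k_2L\hat y.\end{aligned}$$

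Let $\epsilon=\mu/(\theta^2+2k_1)$ and
$$V_1=\tfrac12\|\tilde r\|^2+\tfrac1{2k_1}\|\bar y\|^2+\epsilon\tilde r^T\bar y.$$
This form is positive definite because $\epsilon^2k_1\le1/8$. Using $\bar y^T\hat y=0$, Assumption 1 and Young's inequality, we obtain
$$\begin{aligned}\dot V_1&=-\tilde r^Th-\tilde r^T\hat y-\epsilon h^T\bar y-\epsilon\|\bar y\|^2+\epsilon k_1\|\Pi\tilde r\|^2\\&\le-\tfrac\mu4\|\tilde r\|^2-\tfrac\epsilon2\|\bar y\|^2+\tfrac1\mu\|\hat y\|^2,\\\tfrac d{dt}\|\hat z\|^2&\le-\sigma\|\hat z\|^2+\tfrac1\sigma\|\tilde r\|^2,\\\tfrac d{dt}\|\hat y\|^2&\le-k_2\sigma\|\hat y\|^2+\tfrac{2k_1^2}{k_2\sigma}\big(\|L\|^2\|\hat z\|^2+\|\tilde r\|^2\big).\end{aligned}$$
Take $V=V_1+\frac{\mu\sigma}{16}\|\hat z\|^2+\frac2{\mu k_2\sigma}\|\hat y\|^2$. The gain condition gives
$$\frac{4k_1^2}{\mu k_2^2\sigma^2}\le\frac{\mu\sigma^2}{36\|L\|^2}\le\frac\mu{36}.$$
Therefore
$$\dot V\le-\tfrac\mu8\|\tilde r\|^2-\tfrac\epsilon2\|\bar y\|^2-\tfrac{\mu\sigma^2}{32}\|\hat z\|^2-\tfrac1\mu\|\hat y\|^2\le-2\lambda_0V$$
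for some $\lambda_0>0$. Finally, $\Pi(y+k_1z)$ is constant, so $z$ is bounded. ∎

We now show that the game is exact for every admissible disturbance. Put
$$\kappa=\kappa_A+2m(2\lambda+\alpha)+\|C_-\|^2.$$
Since $\alpha\le2\lambda+\Delta/(2\lambda)$,
$$\kappa\le\kappa_A+8m\lambda+\frac1J\Big(\frac{m\Omega^2}\lambda+\lambda\Big).\tag{11}$$
For a scalar admissible $d$, define $\xi_d(t)=-\int_0^\infty e^{F\tau}EB\,d(t-\tau)d\tau$. Then
$$\dot\xi_d=\xi_{\dot d}=F\xi_d-EBd,\tag{12}$$
and $\|\xi_d\|_\infty$ is at most $\|d\|_\infty$ times a constant independent of $d$.

**Lemma 5.** *Under Assumption 2, $EA=FE+GC$, and $\gamma$ is $\sqrt\kappa$-Lipschitz. For every vector $\chi$, every admissible $d$ and every $t$,*
$$\gamma(E\chi+\xi_d(t))=C\chi,\tag{13}$$
$$\gamma\big(\Phi^\rho(E\chi+\xi_d(t))\big)=C(A+k_3I)^\rho\chi+g\,d(t).\tag{14}$$

*Proof:* Differentiating the integrand of $E_+$ gives $E_+A_+=F_0E_++G_0C_+$. Hence $EA=FE+GC$.

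Fix $p,p'\in\mathcal P$, and write $R=p_App'$ and $\Psi=\Psi(p,p')$. By (1) and (7), $|R|\le|q|$ on $\mathcal L$ and
$$\varsigma(q)-\varsigma(R)\le\kappa_A+2m(2\lambda+\alpha).$$
Lemma 2(b) gives $\|\Psi\|^2\le\kappa$. Minima and maxima preserve a common Lipschitz constant, so $\gamma$ is $\sqrt\kappa$-Lipschitz.

The Laplace transform of $\Psi_Re^{F_0\tau}G_0$ is $1-R/q$, and $R(A_+)=0$ by the Cayley–Hamilton theorem. Thus
$$\Psi_RE_+=C_+\big(I-R(A_+)q(A_+)^{-1}\big)=C_+,$$
so $\Psi E=C$. The identity $EA=FE+GC$ implies
$$(sI-F)^{-1}E=\big(E-(sI-F)^{-1}GC\big)(sI-A)^{-1}.$$
Since $\Psi(sI-F)^{-1}G=1-R/q$, it follows that
$$\Psi(sI-F)^{-1}EB=p(s)p'(s)\,\frac{p_A(s)\,C(sI-A)^{-1}B}{q(s)}.\tag{15}$$
The fraction in (15) has no pole on the imaginary axis.

By Lemma 3, some $p^*\in\mathcal P$ vanishes at $\pm\iota\omega_k$ for all frequencies $\omega_k$ of $d$. By (15), $\Psi(p,p')\xi_d\equiv0$ whenever $p=p^*$ or $p'=p^*$. Thus, at $\eta=E\chi+\xi_d(t)$, either player in (8) can force the payoff $C\chi$ by choosing $p^*$. This proves (13).

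From (12) and (13),
$$\Phi(E\chi+\xi_d)=E\big((A+k_3I)\chi+Bd\big)+\xi_{\dot d+k_3d},$$
and $\dot d+k_3d$ is again admissible. Apply this identity $\rho$ times and then use (13). Since $C(A+k_3I)^jB$ equals $0$ for $j<\rho-1$ and $g$ for $j=\rho-1$, we obtain (14). ∎

**Theorem 1.** *Under Assumptions 1 and 2, choose $k_1,k_2$ as in Lemma 4, $k_0\ge\lambda/\lambda_0$ and $k_3>\lambda$. Algorithm (9)–(10) is globally Lipschitz. There is a constant $M$ such that, for every closed-loop initial state $Z(0)$, every admissible $d$ and all $v,w$,*
$$\|x(t)-x^*\|\le K\|v\|_{\lambda,t}+Me^{-\lambda t}\big(1+\|Z(0)\|+\|d\|_\infty\big)+M\int_0^te^{-\lambda(t-\tau)}\|w(\tau)\|d\tau,\tag{16}$$
*where*
$$K=\sqrt\kappa\left(\frac{k_3+\|F\|+\sqrt\kappa\|G\|}{k_3-\lambda}\right)^\rho.\tag{17}$$
*All states are bounded whenever $v$ and $w$ are bounded.*

*Proof:* The Lipschitz property follows from Assumption 1 and Lemma 5, so solutions exist globally and are unique.

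Consider one channel and let $\tilde\eta=\eta-E\chi-\xi_d$. By (3), (10), (12) and $EA=FE+GC$,
$$\dot{\tilde\eta}=F\tilde\eta+Gv-EBw.$$
Define
$$W(t)=e^{-\lambda t}\big(1+\|Z(0)\|+\|d\|_\infty\big)+\int_0^te^{-\lambda(t-\tau)}\|w(\tau)\|d\tau.$$
The eigenvalues of $F$ lie strictly to the left of $\mathcal L$, and $e^{Ft}G=\mathrm{col}(e^{F_0t}G_0,0)$. Lemma 2(a) therefore gives
$$\|\tilde\eta(t)\|\le\|v\|_{\lambda,t}+M_1W(t),\tag{18}$$
where $v$ is the noise of this channel and $M_1$ is independent of the signals and the initial state.

Let $e_j=C(A+k_3I)^j\chi-k_3^jx^*$ for $0\le j<\rho$, so that $e_0=x-x^*$. By (10) and (14),
$$\begin{aligned}\dot e_j&=-k_3e_j+e_{j+1},\qquad j<\rho-1,\\\dot e_{\rho-1}&=-k_3e_{\rho-1}+k_3^\rho(r-x^*)+gw+\psi,\end{aligned}\tag{19}$$
where $\psi=\gamma(\Phi^\rho(\eta-\tilde\eta))-\gamma(\Phi^\rho(\eta))$. The map $\Phi$ has Lipschitz constant at most $k_3+\|F\|+\sqrt\kappa\|G\|$. Hence
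$$|\psi|\le K(k_3-\lambda)^\rho\|\tilde\eta\|.$$

If $U\ge0$ and $e^{\lambda t}U(t)$ is nondecreasing, then
$$\int_0^te^{-k_3(t-\tau)}U(\tau)d\tau\le\frac{U(t)}{k_3-\lambda}.\tag{20}$$
Both $\|v\|_{\lambda,t}$ and $W(t)$ have this property. Integrate (19) from the last equation to the first, using (18), (20) and Lemma 4. The initial values and the term $gw$ contribute at most a multiple of $W$, and we get
$$|e_0(t)|\le K\|v\|_{\lambda,t}+M_2W(t).$$
Minkowski's inequality over the $Nn$ channels gives (16).

If $v$ and $w$ are bounded, then so are $\tilde\eta$ and all $e_j$. In the normal form of (3), the remaining coordinates form a stable linear system driven by the output, by Assumption 2. Hence $\chi$ is bounded, and so is $\eta=\tilde\eta+E\chi+\xi_d$. ∎

**Remark 2.** Because $M$ does not depend on $d$, the bound also covers drifting frequencies. Suppose the actual disturbance in a channel is $\sum_kc_k\cos\vartheta_k(t)$, with $\dot\vartheta_k\in[0,\Omega]$ and $|\ddot\vartheta_k|\le\varepsilon$. For each $t$, apply (16) with the admissible $d$ obtained by linearizing the phases at $t$. The remainder satisfies $|w(\tau)|\le\frac\varepsilon2(t-\tau)^2\sum_k|c_k|$. For $v=0$, the ultimate error is thus $O(\varepsilon)$, even if frequencies cross.

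### C. Optimality Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) The infimum of the noise gain over all causal algorithms is*
$$K^*=\sqrt{\kappa_A+8m\lambda}.$$
*For every $K>K^*$, algorithm (9)–(10) with suitable parameters has noise gain $K$.*

*(b) Suppose instead that the frequencies $\omega_1,\dots,\omega_m$ are known, common to all channels, distinct and positive, and that no $\iota\omega_k$ is an eigenvalue of $A$. Then the infimum is $\sqrt{\kappa_A+4m\lambda}$.*

*For single integrators, these values are $\sqrt{2\lambda(4m+1)}$ and $\sqrt{2\lambda(2m+1)}$.*

*Proof:* We first prove the upper bounds. For (a), take $J$ large in (11) and then $k_3$ large in (17). For (b), let $p^*=\prod_k(s^2+\omega_k^2)$, and repeat the design with
$$q=(p_Ap^*)^\sharp,\qquad\gamma(\eta)=[\Psi_{p_Ap^*}\ \ C_-]\,\eta.$$
The proofs of Lemma 5 and Theorem 1 apply with $pp'$ replaced by $p^*$ and, by (1), with $\kappa=\kappa_A+4m\lambda+\|C_-\|^2$. Scale $C_-$ to be small and then take $k_3$ large.

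For the lower bound in (a), choose $2m$ distinct frequencies $\omega_k\in(0,\Omega]$ such that no $\iota\omega_k$ is an eigenvalue of $A$. Apply Lemma 2 to
$$R=p_A\prod_{k=1}^{2m}(s^2+\omega_k^2),\qquad q=R^\sharp,$$
with the corresponding pair $(F_0,G_0)$. Define $\delta(t)=\Psi_Re^{-(F_0+2\lambda I)t}G_0$ for $t\in\mathbb R$. The equality case of Lemma 2(b), together with (1) and (6), gives
$$\delta(0)=\int_0^\infty e^{-2\lambda\tau}\delta(-\tau)^2d\tau=(K^*)^2.\tag{21}$$

The characteristic polynomial of $-(F_0+2\lambda I)$ is $R$. Hence $\delta$ is the sum of a solution of $p_A(d/dt)\delta_0=0$ and sinusoids with frequencies $\omega_k$. The first summand is a free response of $(A_+,C_+)$, by observability. The sinusoids are steady-state responses, since $C(sI-A)^{-1}B$ is finite and nonzero at each $\iota\omega_k$. Consequently $\delta=C\chi^\circ$, where
$$\dot\chi^\circ=A\chi^\circ+B(d^a-d^b),\qquad e^{-\lambda T}\|\chi^\circ(-T)\|\to0\ \text{ as }T\to\infty.$$
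Here $d^a$ contains the first $m$ frequencies and $d^b$ the other $m$, so both are admissible.

Consider an algorithm with noise gain $K$, and fix $T>0$. Set the initial states, disturbances and noises to zero in all channels but one. In that channel, consider the two scenarios
$$\begin{aligned}\text{a)}\quad&\chi(0)=\chi^\circ(-T),&&d(t)=d^a(t-T),&&v(t)=-\delta(t-T)/2,\\\text{b)}\quad&\chi(0)=0,&&d(t)=d^b(t-T),&&v(t)=\delta(t-T)/2.\end{aligned}$$
Under a common input, the two outputs differ by $\delta(t-T)$ and the two measurements coincide. An input generated by the algorithm in one scenario is therefore also generated in the other. Applying (5) to both at time $T$ gives
$$\delta(0)\le K\|\delta(\cdot-T)\|_{\lambda,T}+o(1)\qquad(T\to\infty).$$
By (21), $(K^*)^2\le KK^*$, so $K\ge K^*$.

The lower bound in (b) follows in the same way, using the $m$ known frequencies in $R$ and taking $d^b=0$. ∎

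**Remark 3.** The lower bound disturbs only one channel. It therefore remains valid when all agents share one unknown exosystem, as they share a known one in [1]. Cooperative learning of the frequencies cannot reduce the worst-case gain.

For single integrators, the lower bound in (a) also holds for the weak noise gain. Choose commensurate frequencies and let $T$ run through multiples of the common period. The two scenarios then do not depend on $T$, and they can be scaled to be arbitrarily small.

The readout (8) is Lipschitz but not smooth. The last theorem shows that this cannot be avoided.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $m\ge1$. Consider any algorithm, distributed or not, of the form*
$$\dot\zeta=H_1(\zeta,x+v),\qquad u=H_2(\zeta,x+v),$$
*where $\zeta$ is finite-dimensional and $H_1,H_2$ are $C^1$. Suppose that, for some $\chi(0)$, the closed-loop solution with $d=v=w=0$ is bounded. Then the algorithm has no finite weak noise gain, and hence no finite noise gain.*

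*Proof:* Suppose it has weak noise gain $K$. Write the closed loop with $d=w=0$ as
$$\dot Z=\mathcal F(Z,v),\qquad x=\mathcal CZ,\qquad Z=\mathrm{col}(\chi,\zeta),$$
and let $Z_0$ be the given bounded solution. Choose an integer $\ell$ with $2\ell>\dim Z$. Choose $\omega_0\in(0,\Omega/\ell]$ such that none of $\iota\omega_0,\dots,\iota\ell\omega_0$ is an eigenvalue of $A$. Let $\mathcal U$ be the span of the $2\ell$ signals $\cos(l\omega_0t)$ and $\sin(l\omega_0t)$, $1\le l\le\ell$, placed in the first channel.

Pick multiples $T_j\to\infty$ of $2\pi/\omega_0$ along which $Z_0(T_j)$ converges. The solution $Z_\infty$ that starts at the limit, with $v=0$, is bounded. It satisfies $\mathcal CZ_\infty\equiv x^*$, because $\mathcal CZ_0(t)\to x^*$.

Let $\delta$ be one of the $2\ell$ basis signals. It is the output of a periodic trajectory $\chi_\delta$ of (3), driven by a single sinusoid $d_\delta$ with $u=w=0$. For $0<\varepsilon\le1$, apply the disturbance $\varepsilon d_\delta$ and add $\varepsilon\chi_\delta(0)$ to the initial state. Use the noise $v=-\varepsilon\delta$ on $[0,T_j)$ and $v=0$ afterwards. Then $Z=\mathrm{col}(\chi-\varepsilon\chi_\delta,\zeta)$ satisfies
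$$\dot Z=\mathcal F(Z,v+\varepsilon\delta),\qquad x=\mathcal CZ+\varepsilon\delta.$$
In particular, $Z=Z_0$ on $[0,T_j]$. For $t\ge0$,
$$\|x(T_j+t)-x^*\|\le\frac{K\varepsilon e^{-\lambda t}}{\sqrt{2\lambda}}+\beta(T_j+t),$$
where $\beta$ does not depend on $j$.

Let $Z_\varepsilon$ solve $\dot Z=\mathcal F(Z,\varepsilon\delta)$ from $Z_\infty(0)$. It exists on any given compact interval when $\varepsilon$ is small. Letting $j\to\infty$ gives, on that interval,
$$\|\mathcal CZ_\varepsilon(t)+\varepsilon\delta(t)-x^*\|\le\frac{K\varepsilon e^{-\lambda t}}{\sqrt{2\lambda}}.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. The solution of the variational equation
$$\dot Y=\mathcal F_Z(Z_\infty,0)Y+\mathcal F_v(Z_\infty,0)\delta,\qquad Y(0)=0,\tag{22}$$
then has an output $X=\mathcal CY+\delta$ that is $O(e^{-\lambda t})$. By linearity, there is $M_3$ such that
$$\|X(t)\|\le M_3e^{-\lambda t}\|\delta\|_\infty\qquad\text{for every }\delta\in\mathcal U.$$

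Let $T$ be a multiple of $2\pi/\omega_0$. Since $\dim\mathcal U>\dim Z$, some $\delta\in\mathcal U$ with $\|\delta\|_\infty=1$ gives $Y(T)=0$. Substitute $\delta=X-\mathcal CY$ into (22), whose coefficients are bounded. Gronwall's inequality gives $Y=O(e^{-\lambda T})$ on $[T,T+1]$. Hence $\delta=O(e^{-\lambda T})$ there, with a constant independent of $T$.

By periodicity, $\max_{[0,1]}\|\delta\|=O(e^{-\lambda T})$. However, $\max_{[0,1]}\|\cdot\|$ is a norm on the finite-dimensional space $\mathcal U$, so it is bounded away from zero when $\|\delta\|_\infty=1$. This is a contradiction for large $T$. ∎

## IV. CONCLUSIONS

Under Assumptions 1 and 2, the optimal noise gain for resource allocation with at most $m$ unknown frequencies in a known bounded interval is $\sqrt{\kappa_A+8m\lambda}$. Not knowing the frequencies exactly doubles their contribution to the squared gain. Distributed Lipschitz algorithms approach this value, whereas finite-dimensional, time-invariant $C^1$ algorithms with a bounded undisturbed trajectory have no finite gain.

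The value is an infimum. Our design approaches it by increasing the filter order and the gain $k_3$, and control effort is not penalized. Noisy communication, uncertain or non-minimum-phase agents, and time-varying resources are not covered.

## REFERENCES

[1] Source paper on internal-model-based distributed resource allocation for disturbed continuous-time multi-agent systems over weight-balanced digraphs (title and authors omitted in the available copy).

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[3] Z. Deng, S. Liang, and Y. Hong, "Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs," *IEEE Trans. Cybern.*, vol. 48, 2018.

[4] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

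[5] X. Wang, Y. Hong, P. Yi, H. Ji, and Y. Kang, "Distributed optimization design of continuous-time multiagent systems with unknown-frequency disturbances," *IEEE Trans. Cybern.*, vol. 47, 2017.

[6] A. Serrani, A. Isidori, and L. Marconi, "Semiglobal nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[7] R. Marino and P. Tomei, "Output regulation for linear minimum phase systems with unknown order exosystem," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[8] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[9] S. Wang, M. Guay, Z. Chen, and R. D. Braatz, "A nonparametric learning framework for nonlinear robust output regulation," arXiv:2309.14645.

[10] A. Isidori, L. Marconi, and L. Praly, "Robust design of nonlinear internal models without adaptation," *Automatica*, vol. 48, 2012.

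[11] M. Bin, P. Bernard, and L. Marconi, "Approximate nonlinear regulation via identification-based adaptive internal models," arXiv:1907.05050.

[12] C. He and J. Huang, "A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances," arXiv:2601.09471.

[13] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[15] A. Juditsky and A. Nemirovski, "Near-optimal recovery of linear and N-convex functions on unions of convex sets," *Inf. Inference*, vol. 9, 2020.

[16] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[17] P. Borwein, T. Erdélyi, and J. Zhang, "Müntz systems and orthogonal Müntz–Legendre polynomials," *Trans. Amer. Math. Soc.*, vol. 342, 1994.

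[18] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, 2018.
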